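# Label Complexity of Robust Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels an active learner must request in order to classify noisy data robustly to test-time perturbations. For a class of VC dimension $d$ whose best robust loss is $\eta$, passive learning to excess loss $\epsilon$ was recently shown to take $\Theta(d\eta/\epsilon^2+d/\epsilon)$ labels in the worst case. We show that, for every class and every perturbation map, an active learner needs only
$$O(d\eta^2/\epsilon^2)+\tilde O(\min\{s,d/\epsilon\})$$
labels, where $s$ is the star number of the class. The learner does not need to know $\eta$. The first term is optimal up to a constant factor, and the second is optimal up to logarithms as a function of $d$, $s$ and $\epsilon$. The bound is new even without perturbations, where the best previous second term was $\tilde O(d\min\{s,1/\epsilon\})$. We also show that the first term is necessary for linear classifiers under any norm, on data for which standard classification needs no labels at all.

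## 1 Introduction

A classifier deployed against an adversary should remain correct when its input is perturbed. In the usual model, each input $x$ has a known set $\mathcal U(x)$ of allowed perturbations, and a classifier is charged for an example $(x,y)$ if it mislabels any point of $\mathcal U(x)$. The learner must come within $\epsilon$ of the smallest such loss, $\eta$, attained in a hypothesis class $\mathcal H$.

The worst-case cost of this task with random labeled examples is now known [HS26, Mon26]. We ask what it costs when unlabeled data is plentiful and the learner chooses which labels to see. Without an adversary, this choice reduces the leading term from $d\eta/\epsilon^2$ to $d\eta^2/\epsilon^2$ for every class [Han25]. Two ingredients of that result fail for the robust loss. The first is uniform convergence, which can fail at VC dimension one [MHS19]. The second is the freedom to use one classifier on a small set of inputs and another elsewhere. Doing so creates a new decision boundary, and the mass of the points that can be pushed across it is not controlled by the mass of the set.

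On the side of lower bounds, we show that robustness alone can force the full cost $\Omega(d\eta^2/\epsilon^2)$. Our example consists of linear classifiers on two clusters whose size is comparable to the gap between them. One known hyperplane is Bayes optimal for the standard loss on every distribution in the example.

On the side of upper bounds, we give a learner that makes
$$O\Big(\frac{\eta^2}{\epsilon^2}\Big(d+\log\frac1\delta\Big)\Big)+\tilde O\Big(\min\Big\{s,\frac d\epsilon\Big\}\Big)$$
queries for any $\mathcal U$. It finds a set of *perturbed* points that can be reached from only an $O(\eta+\epsilon)$ fraction of the data, and outside of which its current classifier need not be changed. It then runs a passive learner on that fraction. A sparsification argument makes the cost of finding the set nearly linear in $s$, with no additional factor of $d$.

Together with known lower bounds, this determines the worst-case label complexity of robust active learning in terms of $d$ and $s$, up to logarithmic factors in the lower-order term. Our results are statistical. The learner is not computationally efficient, and it uses polynomially many unlabeled examples.

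### 1.1 Related Work

Montasser, Hanneke and Srebro [MHS19] showed that VC classes are robustly learnable, and that improper learning is necessary. Their sample bound can be exponential in $d$. Montasser [Mon26] and Hanneke and Shaeiri [HS26] recently obtained linear bounds, and [HS26] proved the optimal agnostic rate. We use their learner as a subroutine, and improve its leading term by a factor of $\eta$.

Attias, Hanneke and Mansour [AHM22] studied robust learning from unlabeled data together with *random* labeled data; see also [APU25]. They obtain small label bounds in the realizable case, and for loss $3\eta+\epsilon$ in the agnostic case. Other work gives the learner an attack oracle [MHS21] or local queries around sample points [GKKW22]. Our learner only requests labels of sampled points. We know of no earlier general bound that improves on passive learning for robust loss $\eta+\epsilon$ in this model.

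For the standard loss, disagreement-based algorithms [BBL06, Han07, DHM07] have a leading term of $d\eta^2/\epsilon^2$ multiplied by at least the disagreement coefficient. Hanneke and Yang [HY15] identified the star number as the worst case of that coefficient. Building on [Kää06, BDL09], they proved the agnostic lower bound $\Omega(d\eta^2/\epsilon^2+\min\{s,1/\epsilon\})$.

The closest work to ours is that of Hanneke [Han25], who proved the upper bound $O(d\eta^2/\epsilon^2)+\tilde O(d\min\{s,1/\epsilon\})$ for the standard loss. The plan of isolating a region of mass $O(\eta)$ and learning it separately is due to him. We select the region by a different criterion, which accounts for perturbations. For $s\le 1/\epsilon$, his second term exceeds the lower bound by a factor of $d$, up to logarithms. Our bound removes this factor.

To do so we adapt the work of Brakensiek and Guruswami [BG25], who showed that every set system has a sparsifier of size nearly linear in its *non-redundancy*. We need a version that also estimates intersections with an unknown set, and we prove it in Appendix C.

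## 2 Preliminaries

We work with a domain $\mathcal X$, labels $\{\pm1\}$, and a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ of VC dimension $1\le d<\infty$. We make the usual measurability assumptions. The notation $\tilde O$ hides a fixed power of $\log(d/(\epsilon\delta))$. All hidden constants are absolute.

### 2.1 Standard and Robust Loss

**Definition 1.** A **perturbation map** assigns to each $x\in\mathcal X$ a set $\mathcal U(x)\subseteq\mathcal X$ containing $x$. A classifier $f$ is **right** on $(x,y)$ if $f(z)=y$ for all $z\in\mathcal U(x)$, and is **wrong** otherwise. For a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$, the **robust loss** and the best loss in the class are
$$\mathcal L(f)=\Pr_{(x,y)\sim\mathcal D}[f\text{ is wrong on }(x,y)],\qquad \eta=\inf_{h\in\mathcal H}\mathcal L(h).$$

The **standard loss** is the case $\mathcal U(x)=\{x\}$. We denote this map by $\mathrm{id}$.

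### 2.2 Active Learning and Label Complexity

An active learner knows $\mathcal H$ and $\mathcal U$. It draws finitely many i.i.d. examples from $\mathcal D$ with their labels hidden, adaptively queries some of the labels, and outputs an arbitrary classifier $f$.

**Definition 2.** The **label complexity** $Q(\mathcal H,\mathcal U,\beta,\epsilon,\delta)$ is the least $q$ for which some active learner makes at most $q$ queries and, for every $\mathcal D$ with $\eta\le\beta$, achieves $\mathcal L(f)\le\eta+\epsilon$ with probability at least $1-\delta$.

**Definition 3** ([HY15]). The **star number** $s$ of $\mathcal H$ is the supremum of those $k$ for which there are $z_1,\dots,z_k\in\mathcal X$ and $h_0,h_1,\dots,h_k\in\mathcal H$ such that, for $1\le i,j\le k$, we have $h_i(z_j)\ne h_0(z_j)$ exactly when $i=j$.

We always have $d\le s\le\infty$. Neither parameter depends on $\mathcal U$.

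### 2.3 Known Bounds

Two results serve as benchmarks. The first concerns passive learning.

**Theorem 4** ([HS26]). *There is a constant $C_0\ge3$ such that the following hold for every $\mathcal U$ and every class of VC dimension at most $d$.*

1. *Some learner, given $n$ labeled examples from any $\mathcal D$, has robust loss at most $\eta+C_0\sqrt{(d+\ln(1/\delta))/n}$ with probability at least $1-\delta$.*
2. *Some deterministic learner has expected robust loss at most $60d/(n+1)$ whenever a member of the class has robust loss $0$.*

Part 1 is a weakening of their main theorem, and part 2 follows from their leave-one-out lemma. The second benchmark concerns active learning without perturbations.

**Theorem 5** ([HY15]). *If $|\mathcal H|\ge3$, $\beta\le1/4$, and $\epsilon,\delta$ are below an absolute constant, then*
$$Q(\mathcal H,\mathrm{id},\beta,\epsilon,\delta)=\Omega\Big(\frac{\beta^2}{\epsilon^2}\Big(d+\log\frac1\delta\Big)+\min\Big\{s,\frac1\epsilon\Big\}\Big).$$

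## 3 Lower Bounds

In Theorem 5, the difficulty lies in finding out which label is more likely at each point. We show that the term $d\beta^2/\epsilon^2$ persists for the robust loss when these labels are known in advance.

**Theorem 6.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$ with $d\ge2$, let $\mathcal U(x)$ be the closed ball of radius $r>0$ around $x$, and let $\mathcal H$ be the class of linear classifiers through the origin. Let $0<\beta\le1/4$ and $0<\epsilon\le\beta/64$. There is a family of distributions with $\eta\le\beta$, sharing one marginal supported in $\{\|x\|\le2r\}$, for which the following hold.*

1. *Any active learner that achieves robust loss $\eta+\epsilon$ with probability $7/8$ on every member needs at least $\frac{(d-1)\beta^2}{5000\,\epsilon^2}$ queries.*
2. *A single linear classifier is Bayes optimal for the standard loss on every member, and its decision boundary is at distance at least $r$ from the support.*

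We also record that the term $\min\{s,1/\epsilon\}$ in Theorem 5 can be raised for some classes. Examples of this kind appear in [HY15], and we include a proof for completeness.

**Proposition 7.** *For all $d\ge1$ and $k\ge2$, there is a class with VC dimension $d$ and star number $s=dk$ such that $Q(\mathcal H,\mathrm{id},0,\epsilon,1/8)=\Omega(\min\{s,d/\epsilon\})$ for all $\epsilon\le1/32$.*

Both results are proved in Appendix A.

### 3.1 Comparison with [BJC21] and [AHM22]

Bhattacharjee, Jha and Chaudhuri [BJC21] showed that passive robust learning of linear classifiers can take $\Omega(d/\epsilon)$ examples on realizable data whose diameter is comparable to its margin. Our proof uses their geometric observation that a large margin still leaves $\Omega(d)$ independent choices in how a hyperplane is tilted.

In their distributions, the correct tilt is determined by the support, so it can be found from unlabeled data. More generally, in the realizable case, [AHM22] show that the number of labels depends only on how many whole perturbation sets can be shattered. In Theorem 6 the marginal is fixed, and the tilt is determined by the label noise.

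### 3.2 Intuition behind Theorem 6

We place $d-1$ pairs of points on opposite sides of a hyperplane, so that the two balls of each pair touch. Two heavy points, one deep on each side, prevent a good classifier from giving both members of a pair the same label. One member of each pair must therefore be given up, and a slight tilt of the hyperplane realizes any set of choices. It is better to give up the noisier member. If the noise rates differ by $\Theta(\epsilon/\beta)$, each choice costs $\Omega(\beta^2/\epsilon^2)$ labels.

## 4 Upper Bounds

Our main result is that these lower bounds can be matched for every perturbation map.

**Theorem 8.** *For every $\mathcal H$, every $\mathcal U$ and all $\epsilon,\delta\in(0,1/2]$, there is an active learner with the following guarantee. For every $\mathcal D$, with probability at least $1-\delta$, it outputs $f$ with $\mathcal L(f)\le\eta+\epsilon$ after*
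$$O\Big(\frac{\eta^2}{\epsilon^2}\Big(d+\log\frac1\delta\Big)\Big)+\tilde O\Big(\min\Big\{s,\frac d\epsilon\Big\}\Big)$$
*queries. It uses $\tilde O(d/\epsilon^3)$ unlabeled examples and is not given $\eta$.*

If $\eta\le\beta$ is known, we can stop the learner when it exceeds the corresponding budget. The same bound, with $\beta$ in place of $\eta$, therefore holds for $Q$. Theorem 5 then gives a bound that is tight for each class.

**Corollary 9.** *Under the conditions of Theorem 5, if $s\le1/\epsilon$, then*
$$\sup_{\mathcal U}Q(\mathcal H,\mathcal U,\beta,\epsilon,\delta)=\Theta\Big(\frac{\beta^2}{\epsilon^2}\Big(d+\log\frac1\delta\Big)\Big)+\tilde\Theta(s).$$

For larger $s$, the first term is still optimal for every class, and it dominates as $\epsilon\to0$ with $\beta>0$ and $\delta$ fixed. The second term is optimal up to logarithms for the classes of Proposition 7.

The learner repeatedly improves a current classifier $f_0$ by changing it on a limited set.

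**Definition 10.** A **zone** is a set $W\subseteq\mathcal X$. A point $x$ **touches** $W$ if $\mathcal U(x)\cap W\neq\emptyset$. The **patch** $h^W$ of a classifier $h$ equals $h$ on $W$ and $f_0$ elsewhere. We write $\mathcal H^W=\{h^W:h\in\mathcal H\}$.

All patches have the same loss on a point that does not touch $W$, so its label is not needed for choosing among them. We seek a zone that is touched with probability $O(\mathcal L(f_0)+\epsilon)$, and for which $\mathcal H^W$ is almost as good as $\mathcal H$.

> **Algorithm 1: Improve$(f_0,\epsilon,\delta)$**
>
> 1. From unlabeled data, build the finite list $\mathcal F$ of classifiers given by Lemma 14.
> 2. Draw a fresh pool of $m=\tilde O(d/\epsilon^3)$ unlabeled points.
> 3. Run Algorithm 2 with the benefit and cost in (1) and $B=2m$, obtaining $J\subseteq\mathcal F$. Set $W=W_J$ and $\rho=|T_J|/m+\epsilon$.
> 4. Draw $N=\lceil 2C_0^2\rho(d+\ln(1/\delta))/\epsilon^2\rceil$ fresh points and query those that touch $W$. Keep the queried examples $(x,y)$ for which $f_0=y$ on all of $\mathcal U(x)\setminus W$.
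> 5. Run the learner of Theorem 4(1) for $\mathcal H^W$ on the kept examples, obtaining $g$. Return $g^W$.

### 4.1 Finding the Zone

Let $(x_i,y_i)_{i\le m}$ be the pool, and let $E\subseteq[m]$ be the set of examples on which $f_0$ is wrong. For $f\in\mathcal F$, define
$$W_f=\{z:f(z)\ne f_0(z)\},\qquad T_f=\{i:x_i\text{ touches }W_f\},\qquad G_f=\{i\in E:f\text{ is right on }(x_i,y_i)\}.$$
Note that $G_f\subseteq E\cap T_f$. For $J\subseteq\mathcal F$, let $W_J,T_J,G_J$ be the corresponding unions over $f\in J$. The **benefit** and **cost** of $J$ are
$$b(J)=|E\cap T_J|+|G_J|,\qquad c(J)=|T_J|+\epsilon m|J|. \tag{1}$$
We write $b(K\mid J)=b(J\cup K)-b(J)$, and similarly for $c$.

An error of $f_0$ contributes to the benefit at most twice: once when it is touched, and once when it is repaired. Hence any $J$ with $c(J)\le3b(J)$ touches at most $6|E|$ points. We will also show that patching loses only $O(\epsilon)$ when no addition to $J$ has more benefit than cost. We therefore need a set $J$ with both properties.

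The cost is known, but the benefit depends on hidden labels. Adding one classifier at a time could take about $\eta/\epsilon$ rounds of fresh queries. We instead add many at once and raise the price slightly after each round, which makes the additions shrink geometrically.

**Definition 11.** A function $\hat b$ is a **$\kappa$-estimate at $J$** if, for all $K\subseteq\mathcal F$,
$$|\hat b(K)-b(K\mid J)|\le\kappa\big(b(K\mid J)+c(K\mid J)\big).$$

> **Algorithm 2: Grow$(b,c,B)$**, where $B\ge1$ is an upper bound on $b$
>
> 1. Set $R=\lceil\log_2B\rceil+3$, $\kappa=1/(30R)$ and $J_0=\emptyset$.
> 2. For $t=1,\dots,R$:
>    - Obtain a $\kappa$-estimate $\hat b$ at $J_{t-1}$, and set $\lambda_t=\frac12+\frac{t-1}{2R}$.
>    - Let $K_t$ maximize $\hat b(K)-\lambda_t\,c(K\mid J_{t-1})$, and set $J_t=J_{t-1}\cup K_t$.
> 3. Return $J_R$.

Querying a uniform subsample of $\tilde O(d/\epsilon)$ pool points gives the required estimates. This yields Theorem 8 when $s\ge d/\epsilon$.

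### 4.2 Classes with Small Star Number

When $s<d/\epsilon$, we first locate the relevant errors of $f_0$, and then subsample only where they lie. The following parameter governs the first step.

**Definition 12** (see [BG25]). The **non-redundancy** of a family $\mathcal A$ of sets is the largest $k$ for which there are elements $i_1,\dots,i_k$ and sets $A_1,\dots,A_k\in\mathcal A$ with $i_a\in A_{a'}$ exactly when $a=a'$.

**Theorem 13.** *Let $\mathcal A$ be a family of subsets of $[m]$ with non-redundancy at most $\sigma$, where $\sigma\ge1$, and let $\theta,\delta\in(0,1)$. There is a random weight vector $w\in\mathbb R_{\ge0}^m$ with $O(\sigma\theta^{-4}\log^8(2m/\delta))$ nonzero entries such that, for each fixed $E\subseteq[m]$, with probability at least $1-\delta$,*
$$\Big|\sum_{i\in A\cap E}w_i-|A\cap E|\Big|\le\theta|A|\qquad\text{for all }A\in\mathcal A.$$

In this regime we can take $\mathcal F\subseteq\mathcal H$. The sets $T_K$ then have non-redundancy at most $s+1$, whatever $f_0$ and $\mathcal U$ are. Thus $\tilde O(s)$ labels estimate the error rate of $f_0$ on all of them at once. Theorem 8 is proved in Appendix B, and Theorem 13 in Appendix C.

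## A Proofs of the Lower Bounds

We construct the distributions for Theorem 6, express the excess loss as a Hamming distance, and then bound the number of queries. Proposition 7 is proved at the end.

### A.1 Constructing the distributions

Let $n=d-1$ and $\alpha=8\epsilon/\beta\le1/8$. The dual norm $\|\cdot\|_*$ is convex and homogeneous, so it is differentiable at some $w_0$ with $\|w_0\|_*=1$. Its gradient $u$ there satisfies $\|u\|=1$ and $\langle w_0,u\rangle=1$. Choose a basis $v_1,\dots,v_n$ of $\{v:\langle w_0,v\rangle=0\}$ with $\|v_i\|=r$.

For $\omega\in\{\pm1\}^n$, the distribution $\mathcal D_\omega$ has the following points, for each $y\in\{\pm1\}$.

- The *anchor* $2yru$ has mass $(1-\beta)/2$ and label $y$.
- For each $i$, the point $x_i^y=v_i+yru$ has mass $\beta/(2n)$. Its label is $y$ with probability $\frac34+\alpha\omega_iy$.

All points have norm at most $2r$ and satisfy $|\langle w_0,x\rangle|\ge r$. Since $\frac34-\alpha>\frac12$, the classifier $\operatorname{sign}\langle w_0,\cdot\rangle$ is Bayes optimal for the standard loss. This proves part 2.

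### A.2 Bounding the robust loss

Let $\eta_0=5\beta/8-\alpha\beta/2$. We claim that $\eta=\eta_0$, and that every classifier $f$ satisfies
$$\mathcal L(f)\ge\eta_0+\frac{\alpha\beta}{n}\,\big|\{i:f(v_i)\ne\omega_i\}\big|. \tag{2}$$

If $f$ is wrong on an anchor, then $\mathcal L(f)\ge3/8\ge\eta_0+\alpha\beta$, and (2) holds. Suppose it is right on both anchors. The ball around $x_i^y$ meets the ball around $2yru$, because $\|v_i-yru\|\le2r$. So $f$ is wrong on $(x_i^y,-y)$. The point $v_i$ lies in the balls around both $x_i^{+1}$ and $x_i^{-1}$. Of the four labeled examples with index $i$, therefore, $f$ can be right only on $(x_i^y,y)$ with $y=f(v_i)$. Hence
$$\mathcal L(f)\ge\beta-\frac{\beta}{2n}\sum_i\Big(\frac34+\alpha\omega_if(v_i)\Big),$$
which is (2).

To attain $\eta_0$, choose $\xi$ with $\langle\xi,u\rangle=0$ and $\langle\xi,v_i\rangle=\omega_i$ for all $i$, and let $w=w_0+t\xi$. Differentiability gives $\|w\|_*=1+o(t)$ as $t\to0$, while
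$$\omega_i\langle w,x_i^{\omega_i}\rangle=r+t,\qquad y\langle w,2yru\rangle=2r.$$
For small $t>0$, both quantities exceed $r\|w\|_*$. So $\operatorname{sign}\langle w,\cdot\rangle$ is right on both anchors and on every $(x_i^{\omega_i},\omega_i)$, and its loss is $\eta_0\le\beta$.

### A.3 Bounding the number of queries

Suppose a learner succeeds with at most $q$ queries. By (2), for every $\omega$, the expected fraction of indices with $f(v_i)\ne\omega_i$ is at most $\epsilon/(\alpha\beta)+1/8=1/4$.

Let $P_\omega$ be the law of the learner's transcript. Let $\omega^i$ be $\omega$ with bit $i$ flipped, and let $q_i$ count the queries at $x_i^{\pm1}$. The marginal does not depend on $\omega$. One label at $x_i^{\pm1}$ contributes KL divergence at most $(2\alpha)^2/(7/64)\le37\alpha^2$. By the chain rule,
$$\mathrm{KL}(P_\omega\|P_{\omega^i})\le37\alpha^2\,\mathbb E_\omega[q_i].$$
Average over uniform $\omega$ and $i$. The inequalities of Pinsker and Jensen give
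$$\frac14\ \ge\ \frac12\Big(1-\mathbb E_{\omega,i}\,\mathrm{TV}(P_\omega,P_{\omega^i})\Big)\ \ge\ \frac12\Big(1-\sqrt{\frac{37\alpha^2q}{2n}}\Big).$$
Thus $q\ge n/(74\alpha^2)\ge n\beta^2/(5000\epsilon^2)$, which proves Theorem 6. ∎

### A.4 Proof of Proposition 7

Take $d$ blocks of $k$ points, and let $\mathcal H$ consist of the labelings with at most one positive point per block. Its VC dimension is $d$ and its star number is $dk$. Let $k'=\min\{k,\lfloor1/(16\epsilon)\rfloor\}\ge2$. Put the uniform distribution on $k'$ points from each block, and independently in each block make a uniformly random one of them positive.

Suppose a learner makes $q\le dk'/8$ queries. Call a block *open* if its positive point has not been found and fewer than $k'/2$ of its points have been queried. At most $2q/k'$ blocks receive $k'/2$ or more queries. A query in an open block finds the positive point with probability at most $2/k'$. In expectation, therefore, at least $d-4q/k'\ge d/2$ blocks remain open.

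Given the transcript, the output errs in each open block with probability at least $1/2$. So it errs in at least $d/4$ blocks in expectation. A successful learner errs in at most $\epsilon dk'+d/8\le3d/16$ blocks in expectation. This is a contradiction, so $q>dk'/8=\Omega(\min\{s,d/\epsilon\})$. ∎

## B Proof of Theorem 8

We first analyze one call to Algorithm 1, assuming that $1/\epsilon$ is an integer. The proof has five parts.

1. Section B.1 builds the list $\mathcal F$.
2. Section B.2 bounds the loss from patching.
3. Section B.3 analyzes Algorithm 2.
4. Section B.4 computes the estimates that Algorithm 2 needs.
5. Section B.5 combines these steps and iterates Algorithm 1.

We use the following form of Bernstein's inequality. If $S$ is a sum of independent variables in $[0,a]$ and $\mathbb ES\le\mu$, then for $\theta\in(0,1]$,
$$\Pr\big[|S-\mathbb ES|>\theta\mu\big]\le2\exp\big(-\theta^2\mu/(3a)\big). \tag{3}$$

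We also use the fact that a star may be centered at any function $g$, at a cost of one point:
$$\text{if }h_1,\dots,h_k\in\mathcal H\text{ satisfy }h_i(z_j)\ne g(z_j)\iff i=j,\text{ then }k\le s+1. \tag{4}$$
Indeed, $h_k$ agrees with $g$ on $z_1,\dots,z_{k-1}$, so it serves as $h_0$ in Definition 3.

### B.1 Building the list

We enumerate possible labelings of unlabeled data, as in [HKLM22]. The first case below uses the growth bound for small perturbation sets from [AKM19], and the second uses compression by majority votes as in [MHS19].

**Lemma 14.** *From $\tilde O(d/\epsilon)$ unlabeled examples, one can construct a finite set $\mathcal F$ of classifiers with $\ln|\mathcal F|=\tilde O(d)$ and the following property. For each fixed $h\in\mathcal H$, with probability at least $1-\delta$, some $f\in\mathcal F$ satisfies*
$$\Pr_{\mathcal D}[h\text{ is right and }f\text{ is wrong}]\le\epsilon. \tag{5}$$
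*If $s<d/\epsilon$, then also $\mathcal F\subseteq\mathcal H$.*

*Proof.* Let $(x_i,y_i)_{i\le n}$ be the sample, whose labels are hidden.

**Case 1: $s<d/\epsilon$.** We first show that $\mathcal H$ has at most $\Pi(n)=(n(s+1)+1)^d$ right/wrong patterns on any $n$ examples. Take a finite $\mathcal H_0\subseteq\mathcal H$ realizing all the patterns. For each $i$, choose a minimal finite $Z_i\subseteq\mathcal U(x_i)$ such that every member of $\mathcal H_0$ that is wrong on $(x_i,y_i)$ differs from $y_i$ somewhere on $Z_i$.

By minimality, each $z\in Z_i$ is the only point of $Z_i$ at which some member differs from $y_i$. So $|Z_i|\le s+1$ by (4). The pattern of a member of $\mathcal H_0$ is determined by its values on $\bigcup_iZ_i$, and Sauer's lemma gives the bound.

Let $\mathcal F$ contain one hypothesis for each pattern on the $2n$ examples $(x_i,\pm1)$. Then $|\mathcal F|\le\Pi(2n)$, and some $f\in\mathcal F$ has the same pattern as $h$. For this $f$, the event in (5) contains no sample point.

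By the $\epsilon$-net theorem [BEHW89], for $n\ge8/\epsilon$, the probability that one of the events in (5), with $f\in\mathcal H$, has mass above $\epsilon$ and misses the sample is at most $2\Pi(2n)2^{-\epsilon n/2}$. Since $s<d/\epsilon$, this is at most $\delta$ for some $n=\tilde O(d/\epsilon)$.

**Case 2: $s\ge d/\epsilon$.** Let $A$ be the learner of Theorem 4(2), let $n_0=240d$, and let $k$ be the least odd integer above $8\ln n$. A *description* consists of $k$ sequences, each of $n_0$ sample indices with arbitrary labels attached. It defines the majority vote of the $k$ classifiers that $A$ returns on these sequences. Let $\mathcal F$ be the set of all these votes, so $|\mathcal F|\le(2n)^{n_0k}$.

Let $S$ be the set of sample examples on which $h$ is right. For every distribution on $S$, some sequence in $S^{n_0}$ makes $A$ have robust loss at most $1/4$. By the minimax theorem, there is a distribution on $S^{n_0}$ under which the output of $A$ is wrong on each example of $S$ with probability at most $1/4$.

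Draw $k$ sequences from this distribution. By Hoeffding's inequality, their majority vote is wrong on a given example with probability at most $e^{-k/8}<1/n$. So some $f\in\mathcal F$ is right on all of $S$. This is also true, trivially, if $S$ is empty.

Now fix a description, and condition on the examples it uses. If its classifier violates (5), the event in (5) misses the other examples with probability at most $e^{-\epsilon(n-n_0k)}$. A union bound over descriptions gives failure probability at most $\delta$ for some $n=\tilde O(d/\epsilon)$. ∎

### B.2 The loss from patching

Let $\operatorname{err}(f)$ be the number of pool examples on which $f$ is wrong.

**Lemma 15.** *Let $h$ be any classifier, $f\in\mathcal F$, $J\subseteq\mathcal F$ and $W=W_J$. Let $V$ be the set of pool examples on which $h$ is right and $f$ is wrong. Then*
$$\operatorname{err}(h^W)-\operatorname{err}(h)\le b(\{f\}\mid J)-|T_f\setminus T_J|+|V|.$$

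*Proof.* Suppose $h$ is right and $h^W$ is wrong on example $i$. Then $f_0(z)\ne y_i$ for some $z\in\mathcal U(x_i)\setminus W$, so $i\in E$. Every member of $J$ agrees with $f_0$ at $z$, so $i\notin G_J$. Also, either $i\in G_f$ or $i\in V$. The number of such examples is therefore at most
$$|G_f\setminus G_J|+|V\cap E|.$$

Now take $i\in T_f\setminus T_J$ with $i\notin E$. The set $\mathcal U(x_i)$ misses $W$, so $h^W$ equals $f_0$ on it and is right. The classifier $f$ differs from $f_0$ somewhere on $\mathcal U(x_i)$, so it is wrong. Thus $h$ is wrong unless $i\in V$. The number of examples on which $h$ is wrong and $h^W$ is right is therefore at least
$$|T_f\setminus T_J|-|E\cap(T_f\setminus T_J)|-|V\setminus E|.$$
Subtracting the second count from the first proves the lemma. ∎

### B.3 Analysis of Algorithm 2

We will apply the next lemma to two different pairs $(b,c)$.

**Lemma 16.** *Let $b$ and $c$ be monotone, integer-valued functions on subsets of $\mathcal F$, with $b(\emptyset)=c(\emptyset)=0$ and $b\le B$.*

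1. *If the first $t$ rounds of Algorithm 2 use $\kappa$-estimates, then $c(J_t)\le3b(J_t)$.*
2. *If all rounds do, then $b(K\mid J_R)\le c(K\mid J_R)$ for every $K\subseteq\mathcal F$.*

*Proof.* Put $b_t=b(K_t\mid J_{t-1})$, $c_t=c(K_t\mid J_{t-1})$ and $a_t=b_t+c_t$. Comparing $K_t$ with $\emptyset$ in round $t$ gives
$$b_t-\lambda_tc_t\ge-\kappa a_t. \tag{6}$$
Since $\lambda_t\ge1/2$ and $\kappa\le1/30$, this implies $c_t\le3b_t$. Summing over rounds proves part 1. It also shows that $a_1\le4B$.

Fix $t\le R$ and $K\subseteq\mathcal F$. Put $b'=b(K\mid J_t)$, $c'=c(K\mid J_t)$ and $a'=b'+c'$. Comparing $K_t$ with $K_t\cup K$ in round $t$ gives
$$b'-\lambda_tc'\le2\kappa a_t+\kappa a'. \tag{7}$$
Set $\lambda_{R+1}=1$, and suppose that $K$ satisfies
$$b'-\lambda_{t+1}c'\ge-\kappa a'. \tag{8}$$
We have $\lambda_{t+1}-\lambda_t=15\kappa$, so subtracting (8) from (7) yields $c'\le\frac2{15}(a_t+a')$. Inequality (7) also gives $b'\le c'+2\kappa(a_t+a')$. Hence
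$$a'\le\Big(\frac4{15}+2\kappa\Big)(a_t+a')\le\frac{a_t+a'}{3},$$
and so $a'\le a_t/2$.

For $t<R$, the set $K_{t+1}$ satisfies (8) by (6). Thus $a_R\le4B/2^{R-1}$. A set $K$ violating part 2 would satisfy (8) with $t=R$, and would therefore have $a'\le4B/2^R<1$. This is impossible, because $b'>c'\ge0$ and $b'$ is an integer. ∎

### B.4 Estimating the benefit

Fix the pool and its labels. Let $b,c$ be as in (1), and let $R,\kappa$ be the parameters of Algorithm 2 for $B=2m$. All randomness in this section is the learner's own, and is drawn afresh for each estimate.

**Lemma 17.** *Let $J\subseteq\mathcal F$ satisfy $|T_J|\le6|E|$. With probability at least $1-\delta/R$, one can compute a $\kappa$-estimate at $J$ with*

- *$\tilde O(d/\epsilon)$ queries, if $s\ge d/\epsilon$;*
- *$\tilde O\big(s+d|E|/(\epsilon m)\big)$ queries, if $s<d/\epsilon$.*

*Proof.* Let $\delta'=\delta/(3R)$, and let $M=4/\kappa$, which is an integer.

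**Step 1: locating the errors.** We find a set $\Gamma$ with $T_J\subseteq\Gamma\subseteq[m]$ such that
$$M\,|E\cap(T_K\setminus\Gamma)|\le|T_K\setminus\Gamma|\qquad\text{for all }K\subseteq\mathcal F. \tag{9}$$
If $s\ge d/\epsilon$, take $\Gamma=[m]$.

Otherwise $\mathcal F\subseteq\mathcal H$, and we claim that $\{T_K:K\subseteq\mathcal F\}$ has non-redundancy at most $s+1$. Suppose $i_a\in T_{K_{a'}}$ exactly when $a=a'$, for $a,a'\le k$. Choose $f_a\in K_a$ and $z_a\in\mathcal U(x_{i_a})$ with $f_a(z_a)\ne f_0(z_a)$. For $a'\ne a$, the classifier $f_{a'}$ agrees with $f_0$ on all of $\mathcal U(x_{i_a})$, and in particular at $z_a$. So (4) gives $k\le s+1$.

Run a second copy of Algorithm 2, with bound $Mm$, on
$$b^\circ(K)=M\,|E\cap(T_K\setminus T_J)|,\qquad c^\circ(K)=|T_K\setminus T_J|.$$
Let $\kappa^\circ$ be its accuracy parameter. For a $\kappa^\circ$-estimate at $J'$, it suffices to know $|E\cap A|$ to within $(\kappa^\circ/M)|A|$ for every set $A=T_K\setminus T_{J\cup J'}$. These sets have non-redundancy at most $s+1$, and one query decides whether a given index is in $E$.

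Apply Theorem 13 with $\theta=\kappa^\circ/M=\Omega(1/\log^2m)$, and query the support of $w$. There are $O(\log m)$ rounds, so $\tilde O(s)$ queries make all these estimates valid with probability at least $1-\delta'$.

Let $J^\circ$ be the output, and set $\Gamma=T_J\cup T_{J^\circ}$. Part 2 of Lemma 16 is exactly (9). Part 1 gives
$$|\Gamma|\le|T_J|+3M|E|\le(6+3M)|E|.$$

**Step 2: subsampling.** For each $K$, write $b(K\mid J)=\sum_iu_i(K)$, where
$$u_i(K)=\mathbf 1[i\in E\cap(T_K\setminus T_J)]+\mathbf 1[i\in G_K\setminus G_J].$$
The value $u_i(K)$ can be computed from $(x_i,y_i)$. It is at most $2$, and it vanishes outside $E\cap T_K$. By (9),
$$\sum_{i\notin\Gamma}u_i(K)\le\frac2M\,|T_K\setminus\Gamma|\le\frac\kappa2\,c(K\mid J).$$

Query each $i\in\Gamma$ independently with probability
$$p=\min\Big\{1,\ \frac{24\ln(4|\mathcal F|/\delta')}{\kappa^2\epsilon m}\Big\},$$
and let $\hat b(K)$ be the sum of $u_i(K)/p$ over these indices. It suffices to show that $\hat b(K)$ is within $\kappa\mu/2$ of its mean, where $\mu=b(K\mid J)+c(K\mid J)$.

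If $p=1$ or $K\subseteq J$, there is no deviation. Otherwise, let $j=|K\setminus J|\ge1$, so that $\mu\ge\epsilon mj$. By (3), the probability of a larger deviation is at most
$$2\exp(-\kappa^2p\,\epsilon mj/24)=2\big(\delta'/(4|\mathcal F|)\big)^j.$$
All the quantities depend only on $K\setminus J$, and there are at most $|\mathcal F|^j$ such sets of size $j$. The total failure probability is at most $\delta'$.

Finally, (3) shows that Step 2 makes at most $2p|\Gamma|+6\ln(2/\delta')$ queries with probability at least $1-\delta'$. Since $p=\tilde O(d/(\epsilon m))$, the two bounds on $|\Gamma|$ give the lemma. ∎

### B.5 Putting it together

**Lemma 18.** *With probability at least $1-6\delta$, Algorithm 1 returns a classifier with robust loss at most $\eta+7\epsilon$, and its number of queries is*
$$O\Big(\frac{(\mathcal L(f_0)+\epsilon)^2}{\epsilon^2}\Big(d+\log\frac1\delta\Big)\Big)+\tilde O\Big(\min\Big\{s,\frac d\epsilon\Big\}\Big).$$

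*Proof.* Fix $h\in\mathcal H$ with $\mathcal L(h)\le\eta+\epsilon$. Condition on a list $\mathcal F$ containing some $f$ that satisfies (5).

**The pool.** Consider the following events for a random example:

- $f_0$ is wrong;
- $h$ is wrong;
- $h$ is right and $f$ is wrong;
- $h^{W_J}$ is wrong, for each $J\subseteq\mathcal F$ with $|J|\le6/\epsilon$;
- $x$ touches $W_J$, for each such $J$.

There are at most $2(|\mathcal F|+1)^{6/\epsilon}+3$ events. By Hoeffding's inequality, for a suitable $m=\tilde O(d/\epsilon^3)$, all their pool frequencies are within $\epsilon$ of their probabilities, with probability at least $1-\delta$. We take $m$ to be a multiple of $1/\epsilon$, so that $c$ is integer-valued.

**The zone.** As long as the earlier estimates were valid, Lemma 16 gives $|T_{J_t}|\le3b(J_t)\le6|E|$, so Lemma 17 applies in the next round. All $R$ estimates are therefore valid, and meet their query bounds, with probability at least $1-\delta$.

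The output $J$ then has $c(J)\le6|E|\le6m$, and hence $|J|\le6/\epsilon$. For $W=W_J$ it follows that
$$\Pr[x\text{ touches }W]\le\rho\le6\mathcal L(f_0)+7\epsilon. \tag{10}$$
Part 2 of Lemma 16 gives $b(\{f\}\mid J)\le|T_f\setminus T_J|+\epsilon m$. The set $V$ of Lemma 15 has size at most $2\epsilon m$, so $\operatorname{err}(h^W)\le\operatorname{err}(h)+3\epsilon m$. Therefore
$$\mathcal L(h^W)\le\mathcal L(h)+5\epsilon\le\eta+6\epsilon. \tag{11}$$

**The passive learner.** Let $\mathcal K$ be the event that $x$ touches $W$ and $f_0=y$ on $\mathcal U(x)\setminus W$. Let $p\le\rho$ be its probability, and let $\mathcal L_{\mathcal K}$ denote robust loss conditioned on $\mathcal K$.

Outside $\mathcal K$, all patches have the same loss. Indeed, either they all equal $f_0$ on $\mathcal U(x)$, or they all share an error of $f_0$ outside $W$. On $\mathcal K$, the patch $g^W$ is right whenever $g$ is. Hence
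$$\mathcal L(g^W)-\mathcal L(h^W)\le p\big(\mathcal L_{\mathcal K}(g)-\mathcal L_{\mathcal K}(h^W)\big).$$

If $p\le\epsilon$, the right side is at most $\epsilon$ for any $g$. Otherwise $Np\ge2C_0^2(d+\ln(1/\delta))$, because $\rho\ge\epsilon$. By (3), at least $Np/2$ examples are then kept, with probability at least $1-\delta$. Given their number, they are i.i.d. from $\mathcal D$ conditioned on $\mathcal K$.

Any set shattered by $\mathcal H^W$ lies in $W$, so $\mathcal H^W$ has VC dimension at most $d$. By Theorem 4(1), with probability at least $1-\delta$ the right side is at most
$$p\,C_0\sqrt{\frac{2(d+\ln(1/\delta))}{Np}}\le\epsilon\sqrt{p/\rho}\le\epsilon.$$
Together with (11), this proves the loss bound.

**The queries.** Let $\phi=(\mathcal L(f_0)+\epsilon)/\epsilon$. By (3) and (10), with probability at least $1-\delta$, line 4 makes at most $2N\rho=O(\phi^2(d+\log(1/\delta)))$ queries.

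If $s\ge d/\epsilon$, line 3 makes $\tilde O(d/\epsilon)$ queries. Otherwise, since $|E|/(\epsilon m)\le\phi$, it makes at most $P(s+d\phi)$ queries for some polylogarithmic factor $P$. We have $Pd\phi\le d\phi^2+P^2d$ and $d\le s$, so this is $O(d\phi^2)+\tilde O(s)$. ∎

*Proof of Theorem 8.* Let $k=\lceil\log_2(1/\epsilon)\rceil$, and start from any classifier $g_0$. For $i=1,\dots,k$, let $\delta_i=\delta\,2^{-(k-i+1)}$ and compute, on fresh data,
$$g_i=\text{Improve}\big(g_{i-1},\,2^{-i}/7,\,\delta_i/6\big).$$
With probability at least $1-\delta$, every call meets the guarantee of Lemma 18. Then $\mathcal L(g_i)\le\eta+2^{-i}$ for all $i\ge0$, so $g_k$ has the required loss.

The first terms of the query bounds sum to
$$O\Big(\sum_{i=1}^k(4^i\eta^2+1)\Big(d+\log\frac1\delta+k-i+1\Big)\Big)=O\Big(\frac{\eta^2}{\epsilon^2}\Big(d+\log\frac1\delta\Big)\Big)+\tilde O(d).$$
The second terms sum to $\tilde O(\min\{s,d/\epsilon\})$, which absorbs the $\tilde O(d)$. The calls use $\tilde O(d/\epsilon^3)$ unlabeled examples in total, and none of them uses $\eta$. ∎

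## C Proof of Theorem 13

We follow the plan of [BG25]. A minimax argument finds a few coordinates whose removal leaves few distinct sets. We keep those coordinates and repeatedly halve the rest. In place of their entropy argument, we encode many nearly disjoint sets by a few unions. We recall a counting alternative of this kind being credited in [BG25] to Liu and Sawhney. The proof below is self-contained.

Put $\Lambda=\log_2(2m)$. We use three facts about a family on at most $m$ elements with non-redundancy at most $\sigma$.

- **(a)** Restricting the family to a subset, or closing it under unions, does not increase its non-redundancy. For unions, replace each witnessing union by one of its members that contains the witnessing element.
- **(b)** There are at most $(m+1)^\sigma\le e^{\sigma\Lambda}$ unions of members. This follows from (a) and Sauer's lemma, since VC dimension is at most non-redundancy.
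- **(c)** Every union of members is a union of at most $\sigma$ members. In a minimal representation, each member has an element that belongs to no other.

### C.1 Approximating the family by a short list

**Lemma 19.** *Let $\mathcal A$ be a family of subsets of $Y$, where $|Y|\le m$, with non-redundancy at most $\sigma$. Suppose its members have size at most $k$, where $k\ge1$, and let $\theta\in(0,1)$. There are a set $I^*\subseteq Y$ and a family $\mathcal C$ with*
$$|I^*|\le112\,\sigma\Lambda^2/\theta^4,\qquad|\mathcal C|\le16(m+1)e^{\theta^2k},$$
*such that every $A\in\mathcal A$ satisfies $|(A\triangle C)\setminus I^*|\le5\theta k$ for some $C\in\mathcal C$.*

*Proof.* If $\theta^2k\ge\sigma\Lambda$, take $I^*=\emptyset$ and $\mathcal C=\mathcal A$, using (b). Otherwise let $t=\lceil6\sigma\Lambda^2/(\theta^2k)\rceil$, so that $6\le t\le7\sigma\Lambda^2/(\theta^2k)$. If $t>m$, take $I^*=Y$ and $\mathcal C=\{\emptyset\}$. We may now assume $t\le m$. Put $N=16e^{\theta^2k}$.

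Call a pair $(I,\mathcal C)$ *admissible* if $|I|\le112\sigma\Lambda^2/\theta^3$ and $\mathcal C$ consists of at most $N$ subsets of $Y\setminus I$. Say that it *covers* $A$ if $|(A\setminus I)\triangle C|\le\theta k$ for some $C\in\mathcal C$.

**Claim.** For every distribution $\pi$ on $\mathcal A$, some admissible pair covers $A\sim\pi$ with probability at least $3/4$.

Let $\tau=\theta/(16t)$ and $I=\{i:\Pr_\pi[i\in A]>\tau\}$. Then $|I|\le k/\tau\le112\sigma\Lambda^2/\theta^3$. Build $\mathcal C$ greedily, adding a subset of $Y\setminus I$ whenever it covers new $\pi$-mass at least $1/N$. The resulting pair is admissible.

Suppose the uncovered mass exceeds $1/4$, and let $\pi'$ be the law of $A\setminus I$ given that $A$ is uncovered. Under $\pi'$, each element is included with probability at most $4\tau$. Also, the probability of being within Hamming distance $\theta k$ of any fixed subset of $Y\setminus I$ is at most $4/N$.

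Draw $A_1,\dots,A_t$ independently from $\pi'$, and let $P_j=A_j\setminus\bigcup_{j'\ne j}A_{j'}$. Then
$$\mathbb E|A_j\setminus P_j|\le4\tau tk=\theta k/4.$$
Two applications of Markov's inequality show that, with probability at least $1/2$,
$$|A_j\triangle P_j|\le\theta k\quad\text{for at least }t/2\text{ indices }j. \tag{12}$$

We next count the possible tuples $(P_1,\dots,P_t)$. Give the indices distinct binary names of length $\lceil\log_2t\rceil\le\Lambda$. For each position $a$ and bit $e$, let $V_{a,e}$ be the union of those $A_j$ whose name has bit $j_a=e$. An element lies in $P_j$ exactly when, for every $a$, it lies in $V_{a,j_a}$ and not in $V_{a,1-j_a}$. The tuple is thus determined by at most $2\Lambda$ unions. By (a) and (b), there are at most $e^{2\sigma\Lambda^2}$ tuples.

For a fixed tuple, the independent sets $A_j$ satisfy (12) with probability at most
$$2^t(4/N)^{t/2}=e^{-\theta^2kt/2}\le e^{-3\sigma\Lambda^2}.$$
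By a union bound, (12) has probability at most $e^{-\sigma\Lambda^2}<1/2$. This contradiction proves the claim.

By the minimax theorem, there is a random admissible pair $(I,\mathcal C)$ that covers each $A\in\mathcal A$ with probability at least $3/4$. Let
$$I^*=\{i:\Pr[i\in I]>\theta\},$$
which has the stated size. For each $A$ we have $\mathbb E|(A\cap I)\setminus I^*|\le\theta k$, so $|(A\cap I)\setminus I^*|\le4\theta k$ with probability at least $3/4$. With probability at least $1/2$, therefore, some $C\in\mathcal C$ satisfies
$$|(A\triangle C)\setminus I^*|\le|(A\setminus I)\triangle C|+|(A\cap I)\setminus I^*|\le5\theta k.$$
Since $|\mathcal A|\le2^m$, the union of $m+1$ independent copies of $\mathcal C$ works for all $A$ with positive probability. ∎

### C.2 One halving step

**Lemma 20.** *Let $\mathcal A$ be a family of subsets of $Y$, where $|Y|\le m$, with non-redundancy at most $\sigma$. Let $\theta\in(0,1/5]$ and $\delta\in(0,1)$. There is a set $I\subseteq Y$ of size $O(\sigma\theta^{-4}\log^3(2m/\delta))$ with the following property. For each fixed $E$ and independent uniform signs $\xi_i$, with probability at least $1-\delta$,*
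$$\Big|\sum_{i\in(A\cap E)\setminus I}\xi_i\Big|\le16\theta|A|\qquad\text{for all }A\in\mathcal A.$$

*Proof.* Let $k_0=\theta^{-2}\ln(32(m+1)\Lambda/\delta)$. Put into $I$ the union of all members of size at most $k_0$. By (c), this adds at most $\sigma k_0$ elements, and the sums for these members are empty.

For each of the at most $\Lambda$ powers of two $k$ with $k_0<k<2m$, apply Lemma 19 to the members of size at most $k$. Add the resulting set $I^*$ to $I$, and call the resulting family $\mathcal C_k$. Then $I$ has the stated size, and it does not depend on $E$.

If $C\in\mathcal C_k$ has $|C\setminus I|\le2k$, Hoeffding's inequality gives
$$\Pr\Big[\Big|\sum_{i\in(C\cap E)\setminus I}\xi_i\Big|>3\theta k\Big]\le2e^{-2\theta^2k}.$$
Summing over these $C$ and over $k$, the failure probability is at most $32(m+1)\Lambda e^{-\theta^2k_0}=\delta$.

Now let $|A|>k_0$, and take the power of two $k$ with $k/2<|A|\le k$. Some $C\in\mathcal C_k$ has $|(A\triangle C)\setminus I|\le5\theta k$, and hence $|C\setminus I|\le2k$. The sum for $A$ is therefore at most $3\theta k+5\theta k\le16\theta|A|$ in absolute value. ∎

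### C.3 Repeating the step

*Proof of Theorem 13.* Let $n=\lceil\log_2(2m/\delta)\rceil$ and $Y_0=[m]$. For $t=0,\dots,n-1$, apply Lemma 20 to the restriction of $\mathcal A$ to $Y_t$, with parameters $\theta/(32n)$ and $\delta/(4n)$. Let $I_t$ be the resulting set, and give its elements weight $2^t$. Draw fresh signs, and let $Y_{t+1}$ consist of the elements of $Y_t\setminus I_t$ with sign $+1$.

Elements that lie in no $I_t$ get weight zero. The construction does not depend on $E$, and the number of nonzero weights is $O(\sigma\theta^{-4}\log^8(2m/\delta))$.

The set $Y_n$ is nonempty with probability at most $m2^{-n}\le\delta/2$. With probability at least $1-\delta/2$, the conclusion of Lemma 20 holds in every step, both for $E$ and for $[m]$. Assume that this happens and that $Y_n$ is empty, and fix $A\in\mathcal A$.

The conclusion for $[m]$ gives $2|A\cap Y_{t+1}|\le(1+\frac\theta{2n})|A\cap Y_t|$. So $2^t|A\cap Y_t|\le2|A|$ for all $t\le n$. Define
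$$Z_t=\sum_{j<t}2^j\,|A\cap E\cap I_j|+2^t\,|A\cap E\cap Y_t|.$$
Then $Z_0=|A\cap E|$ and $Z_n=\sum_{i\in A\cap E}w_i$. The difference $Z_{t+1}-Z_t$ is $2^t$ times the sum of the signs over $(A\cap E\cap Y_t)\setminus I_t$. By the conclusion for $E$,
$$|Z_{t+1}-Z_t|\le2^t\cdot\frac{\theta}{2n}\,|A\cap Y_t|\le\frac\theta n\,|A|.$$
Summing over $t$ completes the proof. ∎
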